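# Design-Based Supervised Learning with an Incomplete Design Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially adjudicated annotation sends a sample of items to fallible coders and a subsample to an expert. The PA-DSL estimator uses the unadjudicated labels to reduce variance, and it requires the audit and adjudication probabilities separately. Validity alone requires only their product. We determine how much of the variance reduction any estimator can keep when the factors are lost. For finite label sets, probabilities bounded away from zero and one, and any number of tiers, we find the exact local asymptotic minimax risk when the final weight and selected ratios of inclusion probabilities are recorded.

First, suppose that the lost rates and the label distribution vary between batches of $m$ items, and that sampling does not depend on the labels. The risk for a prevalence then has a closed form for every $m$. At $m=1$ it is a weighted sum of effective resistances. Second, suppose that they vary with $d$ covariates, with Hölder exponents $\alpha$ and $\gamma$. For a logistic regression coefficient, the whole gain is recoverable if $\alpha+\gamma>d/2$. If $\alpha+\gamma<d/2$ and only the final weight is recorded, no estimator improves on the best adjudication-only estimator.

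## 1 Introduction

Automated labels can support valid inference when a probability sample of trusted labels is used to correct them (Egami et al., 2023; Angelopoulos et al., 2023; Chernozhukov et al., 2026). Chew and Williams (2026) add an intermediate tier. Items reach noisy human coders with probability $\pi$, and coded items reach an adjudicator with probability $\rho$. Their estimator, PA-DSL, improves on an adjudication-only estimator by using the coder labels of items that were never adjudicated.

The two estimators need different records. The adjudication-only estimator needs the final weight $1/(\pi\rho)$, whereas PA-DSL also needs $\pi$. Chew and Williams advise recording both probabilities. Yet a pipeline may let audit rates follow coder availability, adjust adjudication to meet a fixed overall rate, and keep only that rate. Some surveys deliberately withhold stage probabilities and release only final weights (Elkasabi et al., 2020). Can a better estimator do without $\pi$?

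Classical efficiency theory suggests that it can, because the semiparametric bound does not depend on what is known about ignorable sampling probabilities (Robins et al., 1994). Uniform guarantees behave differently. With an unrestricted unknown sampling probability, no estimator is uniformly consistent (Robins and Ritov, 1997; Aronow et al., 2021). Over Hölder classes, the root-$N$ rate is lost when $\alpha+\gamma<d/2$ (Robins et al., 2009), and efficiency is attainable above that threshold (Liu et al., 2017; see also Newey and Robins, 2018; McClean et al., 2024). Those lower bounds do not apply here. A known final weight always gives the root-$N$ rate, so the question concerns the leading constant.

This paper computes that constant. Our lower bounds use the hidden correlation between design and outcome introduced by Robins and Ritov (1997) and refined by Robins et al. (2009), calibrated to match the variance of an explicit estimator. The batch model is an incidental-parameter problem (Neyman and Scott, 1948), and our analysis starts from locally best unbiased estimation (Barankin, 1949). Resistances are known to describe variances in block designs (Tjur, 1991). To our knowledge, exact constants for partially recorded nested designs are new.

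**Contributions.** First, we find the minimax constant for every batch size, with a closed form under label-independent sampling. Second, we express the value of a record through an electrical network, which identifies the probabilities that must be kept. Third, we prove that the constant for regression coefficients takes one value on each side of $\alpha+\gamma=d/2$. This last result allows disagreement-driven adjudication.

## 2 Setup: Nested Tiers and the Design Record

**Observed data.** Each of $N$ independent units has an index $B$ and labels $L=(L_0,\dots,L_T)$ in a finite product set, with conditional law $p(\cdot\mid B)$. The adjudicated label is $Y=L_T\in\{0,1\}$. Write $Z_t=(B,L_0,\dots,L_t)$. The indicators $1=R_0\ge R_1\ge\dots\ge R_T$ show which tiers the unit reaches. We observe $W=(\tau,Z_\tau)$, where $\tau=\max\{t:R_t=1\}$.

**Assumption 1 (Ignorability and positivity).** $\mathbb P(R_t=1\mid R_{t-1}=1,B,L)=\rho_t(Z_{t-1})$. For some $c>0$, we have $c\le\rho_t\le1-c$ and $p(l\mid b)\ge c$.

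Put $q_0=1$, $q_t=\rho_1\cdots\rho_t$, $q_{T+1}=0$ and $M_t=R_t/q_t$. Define
$$g=\mu_{-1}=\mathbb E[Y\mid B],\qquad \mu_t=\mathbb E[Y\mid Z_t],\qquad \Delta_k=\mu_k-\mu_{k-1},\qquad \sigma_k^2=\mathbb E[\Delta_k^2\mid B].$$
Thus $\sigma_k^2$ is the variance first explained at tier $k$.

**Assumption 2 (Design record).** There is a partition $\mathcal C$ of $\{0,\dots,T\}$ such that the function $q_t/q_s$ is known whenever $s$ and $t$ share a class. Tiers $0$ and $T$ share a class $C_0$, so the final weight is known.

Write $C(t)$ for the class of $t$. A *link* is a pair $s<t$ of consecutive members of a class.

The design of Chew and Williams has $T=2$, coder labels in $L_1$, $q_1=\pi$ and $q_2=\pi\rho$. Surrogate scores and covariates belong to $Z_0$. The *full record* has one class. The *final-weight record* has classes $\{0,2\}$ and $\{1\}$.

**Models and target estimands.** We use two descriptions of the unrecorded variation. Each specifies a neighborhood of radius $\varepsilon$ around a reference law.

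**Assumption 3 (Batch model).** There are $J$ batches of fixed size $m$, and $B$ is the batch number. The reference pair $(p,q)$ is common to all batches. Batch $j$ has label law $p_j$ and inclusion probabilities $z_{j,C(t)}\,q_t$, where $z_{j,C_0}=1$, $|z_{j,C}-1|\le\varepsilon$ and $\|p_j-p\|_\infty\le\varepsilon$. The target is the prevalence $\psi=J^{-1}\sum_j\mathbb E_{p_j}Y$.

**Assumption 4 (Smooth model).** Units are i.i.d., and $B\in[0,1]^d$ has density $c\le f\le1/c$. As functions of $b$, each $\rho_t$ has $C^\alpha$ norm at most $\Lambda$ and each $p(l\mid b)$ has $C^\gamma$ norm at most $\Lambda$, where $\alpha,\gamma>0$. The reference law satisfies these bounds, and those of Assumption 1, with slack. Its neighborhood contains the laws in this model that have the same record and whose $(f,p,\rho)$ are within $\varepsilon$ in supremum norm.

In the smooth model, let $X$ be a fixed bounded function of $B$ with $\mathbb E[XX^\top]$ nonsingular, and let $e$ be expit or the identity. The target is $\psi=a^\top\beta$, where $a\ne0$ and
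$$\mathbb E[X\{Y-e(X^\top\beta)\}]=0.$$

**Risk.** We say that the *minimax constant* is $V$ if the lower and upper limits, as $N\to\infty$, of
$$N\,\inf_{\hat\psi}\ \sup_{\varepsilon\text{-neighborhood}}\ \mathbb E(\hat\psi-\psi)^2$$
both tend to $V$ as $\varepsilon\to0$. The infimum covers all estimators, including biased ones and those that know the reference law.

## 3 Estimators: Using What Was Recorded

**Step 1: Unit-level correction.** Given functions $\chi_s$, define
$$\widetilde Y_\chi=\frac{R_T}{q_T}Y+\sum_{\text{links }(s,t)}\chi_s(Z_s)\Big(R_s-R_t\frac{q_s}{q_t}\Big).\tag{1}$$
This uses only recorded quantities, and $\mathbb E[\widetilde Y_\chi\mid B,L]=Y$. Let $\widetilde Y^*$ minimize the conditional variance, and put
$$v_{\mathcal C}(b)=\min_\chi\operatorname{Var}(\widetilde Y_\chi\mid B=b).$$

Under the full record, the minimizer is the oracle PA-DSL pseudo-outcome $\mu_0+\sum_{t\ge1}M_t\Delta_t$. Its conditional variance is
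$$v_{\rm full}=\sum_{k=0}^T\mathbb E[\Delta_k^2/q_k\mid B].$$
Under the three-tier final-weight record, (1) is the adjudication-only family $\chi_0+M_2(Y-\chi_0)$.

**Step 2: Batch-level correction.** Units in a batch share their unrecorded rates, so each carries information about how to weight the others. Suppose that the reference $q_t$ are constants. For $z\in\mathbb R^{\mathcal C}$, define a function of $\tau$ by
$$x_z(t)=\frac{z_{C(t)}q_t-z_{C(t+1)}q_{t+1}}{q_t-q_{t+1}},$$
omitting the second term at $t=T$. These functions form a space $\mathcal S\subset L^2(\tau)$ that contains the constants. It is the span of the likelihood ratios of designs consistent with the record.

Define a symmetric operator $\mathsf A_k$ on $\mathcal S$ by $\langle x,\mathsf A_ky\rangle=\mathbb E[R_kxy]$. Let $\varphi_a$ be an orthonormal eigenbasis, with eigenvalues $\lambda_a$. Let $\xi_k$ be the random variable that takes the value $\lambda_a$ with probability $(\mathbb E\varphi_a)^2$. Appendix B shows that $\xi_k>0$ and $\mathbb E\xi_k=q_k$.

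For one batch, set
$$w_k=\sum_{a_1,\dots,a_m}\frac{m}{\lambda_{a_1}+\dots+\lambda_{a_m}}\prod_{i=1}^m(\mathbb E\varphi_{a_i})\,\varphi_{a_i}(\tau_i),\tag{2}$$
summing over indices with positive eigenvalues. The batch statistic is
$$\Phi=\mathbb E_pY+\sum_{k=0}^T\frac{w_k}{m}\sum_{i=1}^mR_{k,i}\,\Delta_k(L_i).\tag{3}$$
The reference values act as working values here. The statistic is exactly unbiased even when the working label law and the working unrecorded rates are wrong.

**Step 3: Downstream estimation.** In the batch model, average (3) over batches. In the smooth model, substitute an estimated pseudo-outcome into the score equation, as detailed in Appendix D.

## 4 Results

We give four claims. Assumptions 1 and 2 hold throughout, and variances are evaluated at the reference law.

**Claim 1: the batch problem has an exact solution.**

**Proposition 1.** *In the batch model, the following hold.*

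*(a) The minimax constant is $V_m=m\min\operatorname{Var}(\Phi')$. The minimum is over statistics $\Phi'$ of one batch that are unbiased for its prevalence under every label law and all multipliers $z$. In particular, $V_1=v_{\mathcal C}$.*

*(b) If the reference $q_t$ are constants, then (3) attains this minimum, and*
$$\boxed{\;V_m=\sum_{k=0}^T\sigma_k^2\;\mathbb E\Big[\frac{m}{\xi_{k,1}+\dots+\xi_{k,m}}\Big]\;}\tag{4}$$
*where the $\xi_{k,i}$ are independent copies of $\xi_k$.*

With the full record, tier $k$ has variance factor $1/q_k$. Formula (4) replaces this by the expected reciprocal of a sample mean whose expectation is $q_k$. The price of the missing record is therefore exactly a Jensen gap. It is nonincreasing in $m$ and vanishes as $m\to\infty$.

**Claim 2: small batches lose much of the PA-DSL gain.**

**Proposition 2.** *Consider the batch model with three tiers, the final-weight record, and constant reference rates $\pi$ and $q=\pi\rho$. Put*
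$$\lambda_*=\frac{q(1-\pi)}{1-q},\qquad p_*=\frac{\pi-q}{(1-q)^2+q(\pi-q)}.$$
*Then $V_m=\sigma_0^2+K_m\sigma_1^2+\sigma_2^2/q$, where*
$$K_m=\mathbb E\Big[\frac1{\lambda_*+(1-\lambda_*)\operatorname{Bin}(m,p_*)/m}\Big].\tag{5}$$
*Moreover, $K_1=1/q$ and $K_m\to1/\pi$.*

The two endpoints are the adjudication-only and PA-DSL variances derived by Chew and Williams. Table 1 evaluates (5) at rates used in their experiments.

*Table 1. Largest share of the PA-DSL variance reduction that any estimator can retain, in the local minimax sense, for $\pi=0.10$ and uniform $\rho=0.25$.*

| Batch size $m$ | 1 | 2 | 5 | 10 | 20 | 50 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $K_m$ | 40.0 | 37.1 | 30.2 | 23.0 | 16.3 | 11.9 | 10.0 |
| Share retained | 0% | 10% | 33% | 57% | 79% | 94% | 100% |

**Claim 3: recorded ratios act as wires.** Place nodes $0,\dots,T$ on a path, with resistance $r_u=1/q_u-1/q_{u-1}$ between $u-1$ and $u$. For a given $k$, add a wire of zero resistance across each link $(s,t)$ with $s\ge k$. Let $\operatorname{Res}_k$ be the effective resistance between $0$ and $T$ in this network.

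**Proposition 3.** *If the $q_t$ depend only on $B$, then*
$$v_{\mathcal C}=\sum_{k=0}^T\sigma_k^2\,(1+\operatorname{Res}_k).\tag{6}$$
*In particular, $v_{\mathcal C}=v_{\rm full}$ if and only if every tier with $\sigma_k^2>0$ belongs to $C_0$.*

A ratio can help even when neither of its two inclusion probabilities is known. Take $(q_1,q_2,q_3)=(1/2,1/10,1/20)$. The factor on $\sigma_1^2$ is $20$ when only $q_3$ is recorded. It falls to $12$ when $q_2/q_1$ is also recorded, and to $2$ under the full record.

**Claim 4: smoothness replaces the record only above a threshold.** In the smooth model, put $\mathbf H=\mathbb E[XX^\top e'(X^\top\beta)]$ and $\kappa=a^\top\mathbf H^{-1}X$. For a conditional variance function $v$, define
$$V[v]=\mathbb E\big[\kappa^2\{(g-e(X^\top\beta))^2+v(B)\}\big].$$

**Proposition 4.** *In the smooth model, where sampling may depend on earlier labels, the minimax constant is*
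$$\begin{cases}V[v_{\mathcal C}]&\text{if }\alpha+\gamma<d/2,\\[2pt] V[v_{\rm full}]&\text{if }\alpha+\gamma>d/2.\end{cases}$$
*In each case, an estimator that does not know the reference law attains the stated constant uniformly over the model.*

Consider three tiers, the final-weight record and $\alpha+\gamma<d/2$. Proposition 4 says that the unadjudicated coder labels have no first-order minimax value, however accurate the coders are. Under the full record the two cases coincide, and the PA-DSL variance cannot be improved.

## 5 Discussion

**When the record matters.** An unrecorded audit rate may be correlated with the label distribution across batches or covariate values. The audited items then look like a selected sample, although selection is ignorable within each batch. Large batches or sufficient smoothness reveal this correlation. Otherwise an estimator must guard against it, at the cost computed above.

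**Design implications.** The advice to record each tier's probability has a precise justification. For label-independent sampling and $m=1$, omitting the inclusion probability of any informative tier strictly raises the minimax risk. If stage probabilities cannot be released, holding them fixed within large, identifiable batches preserves most of the gain.

**Scope and limitations.** The results are local and asymptotic, and they take adjudicated labels as the target. The lower bounds allow unrecorded rates to vary in compensating ways. They do not apply if, for example, $\rho$ is known not to vary with $B$. For label-dependent sampling in batches, Proposition 1(a) gives a finite quadratic program but no closed form. We do not determine the constant at $\alpha+\gamma=d/2$.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
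- Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F., and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
- Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics* 20.
- Chernozhukov, V., Li, J., Ni, A., Hortaçsu, A., and Zhang, B. (2026). Design-based inference with AI predictions. arXiv:2611.39336.
- Chew, R., and Williams, M. R. (2026). Design-based supervised learning with noisy human labels. arXiv:2607.15455.
- Doyle, P. G., and Snell, J. L. (1984). *Random Walks and Electric Networks*. MAA.
- Egami, N., Hinck, M., Stewart, B. M., and Wei, H. (2023). Using imperfect surrogates for downstream inference. *NeurIPS*.
- Elkasabi, M., Ren, R., and Pullum, T. W. (2020). *Multilevel Modeling Using DHS Surveys: A Framework to Approximate Level-Weights*. DHS Methodological Reports 27.
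- Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
- Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
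- Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Tjur, T. (1991). Block designs and electrical networks. *Annals of Statistics* 19.

## A Pseudo-Outcomes and Effective Resistance

**Representation.** By telescoping over the tiers reached, every function of $W$ can be written as $F=\sum_tM_tF_t(Z_t)$. Change the label law to $p'$ and the design to $z_{C(t)}(B)q_t$, keeping the statistic $F$ fixed. Its new conditional mean is
$$\mathbb E'[F\mid B]=\sum_Cz_C\,\mathbb E\Big[\frac{p'}p\sum_{t\in C}F_t\,\Big|\,B\Big].\tag{7}$$
Hence $F$ is unbiased for all $p'$ and all $z$ with $z_{C_0}=1$ exactly when
$$\sum_{t\in C}F_t=Y\,\mathbf 1\{C=C_0\}\quad\text{for every }C.\tag{8}$$
Summation by parts within each class shows that these are exactly the statistics (1). The coefficient on link $(s,t)$ is given by $q_s\chi_s=\sum_{u\in C(s),\,u\le s}F_u$.

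**Uniqueness and continuity.** Suppose that the sum in (1) vanishes identically, and take the smallest $s$ with $\chi_s\not\equiv0$. On the event $\tau=s$, the sum equals $\chi_s(Z_s)$, a contradiction. The least-squares problem defining $\widetilde Y^*$ therefore has a positive definite Gram matrix. Its solution is unique and continuous in the values of $(p,\rho)$ at $b$. By compactness, it is bounded and uniformly continuous in those values.

**Variance identity.** Given $(B,L)$, the sequence $M_t$ is a martingale whose increments have variances $r_u$. With $\bar\chi_s=q_s\chi_s$,
$$\widetilde Y_\chi-Y=\sum_{u=1}^T(M_u-M_{u-1})\Big(Y-\sum_{(s,t):\,s<u\le t}\bar\chi_s\Big).$$
It follows that
$$\operatorname{Var}(\widetilde Y_\chi\mid B)=\operatorname{Var}(Y\mid B)+\sum_u\mathbb E\Big[r_u\Big(Y-\sum_{(s,t):\,s<u\le t}\bar\chi_s\Big)^2\,\Big|\,B\Big].\tag{9}$$
Under the full record, the inner sum is $\bar\chi_{u-1}$, and $r_u$ is a function of $Z_{u-1}$. The minimizer is then $\bar\chi_s=\mu_s$, which gives the pseudo-outcome and variance stated in Section 3.

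**Proof of Proposition 3.** Fix $B$, so that the $r_u$ are constants. Decompose $Y$ and each $\bar\chi_s$ into a constant and martingale differences along $Z_0,\dots,Z_T$. The minimization in (9) separates over these orthogonal components.

The constant component contributes zero: give it the value $g$ on the links of $C_0$ and zero elsewhere. Component $k$ of $Y$ is $\Delta_k$, and $\bar\chi_s$ can have such a component only if $s\ge k$. Projecting that component onto the span of $\Delta_k$ cannot increase (9), so we may write it as $j_s\Delta_k$. Component $k$ thus contributes
$$\sigma_k^2\min_{(j_s)}\sum_ur_u\Big(1-\sum_{(s,t):\,k\le s<u\le t}j_s\Big)^2.$$
The expression being minimized is the energy of a unit flow from $0$ to $T$ that sends current $j_s$ through wire $(s,t)$. Every unit flow has this form. Thomson's principle says that the least energy is the effective resistance (Doyle and Snell, 1984). Adding $\operatorname{Var}(Y\mid B)=\sum_k\sigma_k^2$ gives (6).

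Finally, $\operatorname{Res}_k$ equals $r_1+\dots+r_k=1/q_k-1$ plus the resistance between $k$ and $T$. The latter is zero exactly when $k\in C_0$. ∎

## B The Batch Model

**Van Trees inequality.** We use the following form (Gill and Levit, 1995). Suppose that a family of positive densities is polynomial in $\theta\in[-t,t]$ and has Fisher information at most $\mathcal I$. Under a squared-cosine prior on this interval, every estimator satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge(\mathcal I+c_0/t^2)^{-1},\tag{10}$$
where $c_0$ is an absolute constant.

**Proof of Proposition 1(a).** A batch has finitely many outcomes. Let $\ell_\vartheta$ be its likelihood ratio under $\vartheta=(p',z)$ relative to the reference, and let $\psi(\vartheta)=\mathbb E_{p'}Y$. The parameter lies in an affine space, on which $\ell_\vartheta$ is polynomial. Thus the span $\mathcal V$ of the $\ell_\vartheta$ is the same over any neighborhood as over the whole affine space.

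A statistic $\Phi'$ is unbiased exactly when $\mathbb E[\Phi'\ell_\vartheta]=\psi(\vartheta)$ for all $\vartheta$. The batch average of $M_TY$ is one example. By orthogonal projection, there is a unique unbiased statistic $\Phi^*$ in $\mathcal V$, and it has the least variance. Call this variance $s^2$. It is positive because $\psi(\vartheta)$ is not constant.

For the upper bound, average $\Phi^*$ over batches. The average is unbiased and has variance at most $(s^2+O(\varepsilon))/J$.

For the lower bound, choose $\vartheta_1,\dots,\vartheta_n$ in the $\varepsilon$-neighborhood and real numbers $c_i$ such that
$$\Phi^*-\mathbb E\Phi^*=\sum_{i=1}^nc_i\ell_{\vartheta_i}.$$
Taking inner products with $1$ and with $\Phi^*$ gives
$$\sum_ic_i=0,\qquad\sum_ic_i\psi(\vartheta_i)=s^2.$$

Fix $D$ and let $|\theta|\le D/\sqrt J$. Draw the batch parameters independently, giving $\vartheta_i$ probability $1/n+\theta c_i$. These are valid probabilities for large $J$. The marginal likelihood ratio of a batch is
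$$\bar\ell+\theta(\Phi^*-\mathbb E\Phi^*),\qquad\bar\ell=n^{-1}\sum_i\ell_{\vartheta_i}=1+O(\varepsilon).$$
The total information is therefore $Js^2(1+O(\varepsilon)+o(1))$. Given $\theta$, the target has mean $\bar\psi+\theta s^2$ for a constant $\bar\psi$, and standard deviation $O(\varepsilon/\sqrt J)$.

Apply (10) to $(\hat\psi-\bar\psi)/s^2$ and use Minkowski's inequality. For every sequence of estimators,
$$\liminf_J\ \sqrt J\,\sup\|\hat\psi-\psi\|_2\ \ge\ \frac{s^2}{\sqrt{s^2(1+O(\varepsilon))+c_0/D^2}}-O(\varepsilon).$$
Let $D\to\infty$ and then $\varepsilon\to0$. Since $N=Jm$, the constant is $ms^2$. The identity $V_1=v_{\mathcal C}$ follows from (8). ∎

**Proof of Proposition 1(b).** We show that (3) is unbiased and belongs to $\mathcal V$, and then compute its variance.

*The variables $\xi_k$.* We have $\mathbb Ex_z=z_{C_0}=x_z(T)$. If $\mathsf A_kx=0$, then $R_kx=0$. This forces $x(T)=0$ and hence $\mathbb Ex=0$. The kernel is thus orthogonal to $1$, and $\xi_k>0$. Also $\mathbb E\xi_k=\langle1,\mathsf A_k1\rangle=q_k$.

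*A weighting identity.* Put $\bar R_k=m^{-1}\sum_iR_{k,i}$. Then
$$\mathbb E[\bar R_kw_k\,x]=\mathbb Ex\qquad\text{for all }x\in\mathcal S^{\otimes m}.\tag{11}$$
It suffices to check $x=\prod_i\varphi_{a_i}(\tau_i)$. By orthogonality, only the term of (2) with the same indices survives. Multiplication by $\bar R_k$ contributes $m^{-1}\sum_i\lambda_{a_i}$, which cancels the fraction and leaves $\prod_i\mathbb E\varphi_{a_i}$. If some $\lambda_{a_i}=0$, both sides of (11) vanish.

*Unbiasedness.* Under $(p',z)$, the $\tau_i$ are independent of the labels and have likelihood ratio $x_z^{\otimes m}$. By (11), $\mathbb E'[\bar R_kw_k]=1$. Therefore
$$\mathbb E'\Phi=\mathbb E_pY+\sum_k\mathbb E_{p'}\Delta_k=\mathbb E_{p'}Y.$$

*Membership in $\mathcal V$.* At $p'=p(1+t\Delta_k)$, the batch likelihood ratio is
$$\prod_ix_z(\tau_i)\{1+tR_{k,i}\Delta_k(L_i)\}.$$
Differentiating at $t=0$ shows that $x_z^{\otimes m}\sum_iR_{k,i}\Delta_k(L_i)\in\mathcal V$ whenever $z_{C_0}=1$. By homogeneity, continuity and polarization, these $x_z^{\otimes m}$ span the symmetric tensors in $\mathcal S^{\otimes m}$. Since $w_k$ is symmetric, $\Phi\in\mathcal V$. Hence $\Phi=\Phi^*$.

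*Variance.* Given the $\tau_i$, the variables $\Delta_k(L_i)$ are centered and orthogonal across distinct pairs $(k,i)$. Using (11) with $x=w_k$,
$$m\operatorname{Var}\Phi=\sum_k\sigma_k^2\,\mathbb E[\bar R_kw_k^2]=\sum_k\sigma_k^2\,\mathbb Ew_k.$$
Taking expectations in (2) gives (4). ∎

A mean of $m+1$ variables is the average of its leave-one-out means, so Jensen's inequality makes (4) nonincreasing in $m$. Each $\xi_k$ has finite positive support, so its factor converges to $1/q_k$.

**Proof of Proposition 2.** Since $R_0=1$, we have $\xi_0=1$. Since $\mathbb E[R_2xy]=q\,\mathbb Ex\,\mathbb Ey$ on $\mathcal S$, we have $\xi_2=q$.

The two-dimensional space $\mathcal S$ contains the function $x$ with values $0$, $(1-q)/(\pi-q)$ and $1$ at $\tau=0,1,2$. It satisfies $R_1x=x$, so it is an eigenvector of $\mathsf A_1$ with eigenvalue $1$. Its weight is $(\mathbb Ex)^2/\mathbb Ex^2=p_*$. The equation $\mathbb E\xi_1=\pi$ gives the other eigenvalue as
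$$\frac{\pi-p_*}{1-p_*}=\lambda_*.$$
This proves (5). Substitution gives $K_1=p_*+(1-p_*)/\lambda_*=1/q$. ∎

## C Lower Bounds in the Smooth Model

Suppose that $\alpha+\gamma<d/2$, and let $\beta_0$ and $\psi_0$ be the reference values. Put
$$U=\kappa\{g-e(X^\top\beta_0)\},\qquad S=\kappa(\widetilde Y^*-g),\qquad V=V[v_{\mathcal C}]=\mathbb EU^2+\mathbb ES^2.$$
Then $\mathbb EU=0$ and $\mathbb E[S\mid B]=0$. We construct a mixture whose score approximates $U+S$.

**One tilt for each class.** The normal equations for $\widetilde Y^*$ give $\mathbb E[S(M_s-M_t)\mid Z_s]=0$ on every link. Define the bounded functions
$$\Gamma_C=\mathbb E[SM_{\max C}\mid B,L].$$
Chaining the normal equations along a class gives $\mathbb E[SM_t\mid Z_t]=\mathbb E[\Gamma_C\mid Z_t]$ for every $t\in C$. Hence, for $F=\sum_tM_tF_t$,
$$\mathbb E[SF\mid B]=\sum_C\mathbb E\Big[\Gamma_C\sum_{t\in C}F_t\,\Big|\,B\Big].\tag{12}$$
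Taking $F=1$, and then $F=\widetilde Y^*$ with (8), yields
$$\mathbb E[\Gamma_{C_0}\mid B]=0,\qquad\mathbb E[\kappa Y\Gamma_{C_0}]=\mathbb ES^2.\tag{13}$$

Put $\nu_0=\Gamma_{C_0}$. For $C\neq C_0$, put $u_C=\mathbb E[\Gamma_C\mid B]$ and $\nu_C=\Gamma_C-u_C-\nu_0$. Each $\nu$ has conditional mean zero.

Fix $\zeta>0$. Mollify $u_C$, $p\nu_0$ and $p\nu_C$ in $b$ to obtain smooth functions $\tilde u_C$, $p\tilde\nu_0$ and $p\tilde\nu_C$, each within $\zeta$ in $L^2$. Mollification preserves their bounds and the zero conditional means.

**The prior.** Partition $[0,1]^d$ into cubes of side $h\asymp N^{-\varrho}$, where
$$\frac1d<\varrho<\frac1{2(\alpha+\gamma)}.$$
Choose a smooth function with values in $[0,1]$ and compact support inside the unit cube, whose square is within $\zeta$ of $1$ in $L^2$. Rescale a copy to each cell, and call the resulting function $\omega$. Put $\delta=h^\alpha/\log N$ and $\eta=h^\gamma/\log N$. Then $Nh^d\to0$ and $\sqrt N\delta\eta\to\infty$.

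Fix $D$ and let $|\theta|\le D/\sqrt N$. Independently for each cell and each class $C\ne C_0$, draw signs $(\mathsf s_C,\mathsf s'_C)\in\{\pm1\}^2$ with probabilities
$$\tfrac14\{1+\theta\,\mathsf s_C\mathsf s'_C/(\delta\eta)\}.$$
Using the signs of the cell that contains $b$, define
$$f'=f(1+\theta U),\qquad p'=p\Big(1+\theta\tilde\nu_0+\eta\omega\sum_{C\ne C_0}\mathsf s'_C\tilde\nu_C\Big),\qquad q'_t=z_{C(t)}q_t,$$
where $z_{C_0}=1$ and $z_C=1+\theta\tilde u_C+\delta\omega\,\mathsf s_C$ for the other classes.

All recorded ratios are unchanged. Also $p'\to p$ in $C^\gamma$, and $\rho'_t=\rho_tz_{C(t)}/z_{C(t-1)}\to\rho_t$ in $C^\alpha$, uniformly in the signs. These laws therefore lie in any given $\varepsilon$-neighborhood for large $N$.

**Information in the mixture.** The covariates contribute $N(\mathbb EU^2+o(1))$. Given the covariates, different cells are independent.

First consider a cell containing one unit. Averaging over signs turns $z_Cp'/p$ into $1+\theta\tilde\Gamma_C+O(\theta^2)$, where
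$$\tilde\Gamma_{C_0}=\tilde\nu_0,\qquad\tilde\Gamma_C=\tilde u_C+\tilde\nu_0+\omega^2\tilde\nu_C\quad(C\ne C_0).$$
These are within $O(\zeta)$ of $\Gamma_C$ in $L^2$. Compare (7) with (12), taking $F$ to be the indicator of each outcome. The unit's conditional likelihood ratio is a polynomial $1+\theta\tilde S+O(\theta^2)$ with bounded coefficients, and $\|\tilde S-S\|_2=O(\zeta)$. All such cells together contribute at most $N(\mathbb ES^2+O(\zeta)+o(1))$.

Next consider a cell containing $j\ge2$ units. Its likelihood is at least $c_1^j$ for some $c_1>0$. Differentiating the $j$ probability factors in $\theta$ contributes $O(j)$. Differentiating the sign probabilities contributes, for each class, an average of terms
$$\frac1{4\delta\eta}\sum_{\mathsf s,\mathsf s'}\mathsf s\mathsf s'\,G(\delta\mathsf s,\eta\mathsf s').$$
Here $G$ is the product of the $j$ probabilities, viewed as a function of the two perturbation amplitudes. This mixed difference is at most $\sup|\partial_1\partial_2G|=O(j^2)$ in absolute value. The information in the cell is therefore at most $c_2^j$ for a constant $c_2$.

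A cell contains $j$ units with probability at most $(c_3Nh^d)^j$. These cells thus contribute at most
$$h^{-d}\sum_{j\ge2}(c_2c_3Nh^d)^j=O(N^2h^d)=o(N).$$
The total information is at most $N(V+O(\zeta)+o(1))$, uniformly in $\theta$.

**Movement of the target.** Direct substitution gives
$$\mathbb E'[X\{Y-e(X^\top\beta_0)\}]=\theta\,\mathbb E[XU\{g-e(X^\top\beta_0)\}+XY\tilde\nu_0]+O(\theta^2)+\mathrm{Rem}.$$
Given $\theta$, the remainder is a sum of $h^{-d}$ independent centered terms of size $O(\eta h^d)$. Its $L^2$ norm is $O(\eta h^{d/2})=o(N^{-1/2})$.

By the mean value theorem, $\beta(P')-\beta_0$ equals $\mathbf H^{-1}+o(1)$ times this score, uniformly in the signs. Using (13),
$$\psi(P')=\psi_0+\theta V_\zeta+o_{L^2}(N^{-1/2}),\qquad V_\zeta=V+O(\zeta).$$

**Conclusion.** Apply (10) to $(\hat\psi-\psi_0)/V_\zeta$. Every sequence of estimators satisfies
$$\liminf_N\ N\sup\mathbb E(\hat\psi-\psi)^2\ \ge\ \frac{V_\zeta^2}{V+O(\zeta)+c_0/D^2}.$$
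Let $D\to\infty$ and $\zeta\to0$ to obtain $V[v_{\mathcal C}]$.

Now apply the same construction to the partition with one class. It uses no signs or cells and leaves the design fixed. It is therefore admissible for every record and all $\alpha,\gamma$, and gives the classical lower bound $V[v_{\rm full}]$. ∎

## D Upper Bounds in the Smooth Model

Reserve $\lfloor N/\log N\rfloor$ units for training. Write $\mathbb P_N$ for the average over the remaining units. All bounds below are uniform over the model.

**Reduction to pseudo-outcomes.** Let $\widetilde Y^\circ$ be a uniformly bounded pseudo-outcome with conditional mean $g$ and conditional variance $v$. Suppose that a trained version $\widehat Y$ satisfies
$$\mathbb E(\widehat Y-\widetilde Y^\circ)^2\to0,\qquad\mathbb E\|E_N\|^2=o(1/N),\qquad E_N=\mathbb E[X(\widehat Y-Y)\mid\text{training}].\tag{14}$$
Conditioning on the training data gives
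$$\Psi_N:=\mathbb P_NX\{\widehat Y-e(X^\top\beta)\}=\mathbb P_NX\{\widetilde Y^\circ-e(X^\top\beta)\}+o_{L^2}(N^{-1/2}).$$
In particular, $N\|\Psi_N\|^2$ is uniformly integrable.

Since $c\le g\le1-c$ and $f\ge c$, the coefficients $\beta$ range over a bounded set. Take a ball containing this set with positive margin. Let $\hat\beta$ minimize $\mathbb P_N\{\mathcal E(X^\top\beta')-\widehat YX^\top\beta'\}$ over $\beta'$ in the ball, where $\mathcal E$ is an antiderivative of $e$.

The Hessian of this criterion does not involve $\widehat Y$. It converges uniformly on the ball, and is uniformly positive definite outside an event of exponentially small probability. Off that event, $\|\hat\beta-\beta\|=O(\|\Psi_N\|)$ and
$$\hat\beta-\beta=\mathbf H^{-1}\Psi_N+o_p(1)\|\Psi_N\|,$$
where the $o_p(1)$ factor is bounded. Uniform integrability gives $N\mathbb E(a^\top\hat\beta-\psi)^2-V[v]\to0$.

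The constants $V[v_{\mathcal C}]$ and $V[v_{\rm full}]$ are continuous in $(f,p,\rho)$. It therefore remains only to verify (14).

**Attaining $V[v_{\mathcal C}]$.** Estimate each $\rho_t$ and each conditional label probability by a histogram with slowly shrinking cells. Project the resulting $(p,\rho)$ onto the values allowed by Assumption 1. These estimates are $L^2$-consistent for all $\alpha,\gamma>0$.

Compute the optimal $\chi$ at the estimated values, and insert it into (1) with the true recorded ratios. Then $E_N=0$. The continuity established in Appendix A gives (14) with $\widetilde Y^\circ=\widetilde Y^*$.

**Attaining $V[v_{\rm full}]$ when $\alpha+\gamma>d/2$.** We adapt the independent undersmoothed fits of Newey and Robins (2018) and McClean et al. (2024). Use cubes of side $h\asymp N^{-\varrho}$, where
$$\frac1{2(\alpha+\gamma)}<\varrho<\frac1d.$$
Put $n=\lfloor Nh^d/\log^3N\rfloor$, which grows polynomially, and $K=\lceil c_4\log N\rceil$ for a large constant $c_4$.

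*Independent fits.* Split the training units into $O(\log N)$ equal groups. Assign one group to each function $p(l_t\mid b,l_0,\dots,l_{t-1})$, and $K$ groups to each function $\rho_t(b,l_0,\dots,l_{t-1})$. Each function is a binary regression among eligible units. These are the units with the given label history that reached tier $t$ or tier $t-1$, respectively.

In each group and cell, fit a polynomial of degree $\lceil\max(\alpha,\gamma)\rceil$ by least squares to the first $n$ eligible units. Enough units are available everywhere except with probability $O(N^{-2})$. Since $\hat\beta$ is bounded, we may analyze the version in which each group is an infinite sequence. In that version, fits from different groups or cells are independent.

Within a cell, the rescaled covariates have density bounded above and below. The normalized Gram matrix therefore has smallest eigenvalue above a fixed constant, except with probability exponentially small in $n$. On the exceptional event, return zero. Otherwise the fit reproduces polynomials and has weights $O(1/n)$. A fit of a $C^s$ function, for $s\in\{\alpha,\gamma\}$, consequently has pointwise bias $O(h^s)$ and $L^2$ error $O(h^s+n^{-1/2})$.

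*The regressions.* Each $\mu_t$ is a finite sum of products of conditional label probabilities. Substitute the fits to obtain $\hat\mu_t$, with $\hat\mu_T=Y$. The factors in each product are independent, so $\hat\mu_t$ has bias $O(h^\gamma)$ and $L^2$ error $O(h^\gamma+n^{-1/2})$.

*The inverse probabilities.* From the independent fits $\hat\rho_{t,1},\dots,\hat\rho_{t,K}$, estimate $1/\rho_t$ by
$$\sum_{k=0}^K\prod_{j=1}^k(1-\hat\rho_{t,j}).$$
Its mean is $\sum_{k\le K}(1-\mathbb E\hat\rho_{t,1})^k=1/\rho_t+O(h^\alpha)$. For large $N$, telescoping and independence give
$$\Big\|\prod_{j\le k}(1-\hat\rho_{t,j})-(1-\rho_t)^k\Big\|_2\le k(1-c/2)^{k-1}\|\hat\rho_{t,1}-\rho_t\|_2.$$
Summing over $k$ gives $L^2$ error $O(h^\alpha+n^{-1/2})$. Multiplying across tiers gives estimates $\hat I_t$ of $1/q_t$ with the same bias and error orders. They are independent of all the $\hat\mu_s$. Put $\hat I_0=1$.

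*The remainder.* Define
$$\widehat Y=\hat\mu_0+\sum_{t=1}^TR_t\hat I_t(\hat\mu_t-\hat\mu_{t-1}).$$
By independence, it converges in $L^2$ to $\mu_0+\sum_{t\ge1}M_t\Delta_t$. Summation by parts and conditioning on $Z_t$ give
$$E_N=\sum_{t<T}\mathbb E\big[X(q_t\hat I_t-q_{t+1}\hat I_{t+1})(\hat\mu_t-\mu_t)\mid\text{training}\big].$$
At each fixed $(b,l)$, the two error factors are independent. Hence $\mathbb EE_N=O(h^{\alpha+\gamma})=o(N^{-1/2})$. The contributions of different cells are also independent, so
$$\mathbb E\|E_N-\mathbb EE_N\|^2=O\big(h^d(h^{2\alpha}+n^{-1})(h^{2\gamma}+n^{-1})\big)=o(1/N).$$
The last step uses $h^{2(\alpha+\gamma)}=o(1/N)$, $h^d/n=O(\log^3N/N)$, and the polynomial decay of $h$ and $1/n$.

This verifies (14). Together with Appendix C, it proves Proposition 4. ∎
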